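# Policy Gradient for Soft Robust MDPs: Iteration Complexity, Lower Bounds, and the Price of Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Hu and Li (2024) proved that exact projected policy gradient solves a soft robust Markov decision process (RMDP) in $O(M^4/\epsilon^2)$ iterations, where $M$ is the distributional shift factor. Their argument gives $O(M^2/\epsilon^2)$ for a standard MDP, and they asked whether the loss is fundamental. We show that their bound can be improved, but that a loss remains. Let $H$ be the effective horizon and $m=\min\{M,H\}$. For every convex penalty and every constant stepsize $\eta$, accuracy $\epsilon$ is reached in $O(m\log(H/\epsilon)+mM/(\eta\epsilon))$ iterations. This is tight up to logarithmic factors for every $\eta$ and $\epsilon\le H/20$, with a worst-case initial policy and at least $m^2$ actions. For each $a\in(0,1)$, KL-soft RMDPs with $O(1/a)$ states, and with sufficiently large horizon, action set and risk parameter, can require $M^{2-a}/(\eta\epsilon)$ iterations. In contrast, at the classical stepsizes, risk-neutral MDPs with a bounded number of states need only $\widetilde O(M/(\eta\epsilon))$. Thus, with boundedly many states, robustness essentially squares the worst-case dependence on $M$.

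## 1 Introduction

A decision maker who distrusts a transition model can let an adversary change it, and charge the adversary for the change. The resulting *soft robust MDP* contains the rectangular RMDPs of Iyengar (2005) and Nilim and El Ghaoui (2005). Zhang, Hu and Li (2024), henceforth ZHL, showed that it is equivalent to a risk-sensitive MDP defined by convex risk measures. They also proved that projected policy gradient converges globally for this model.

The speed of convergence depends on a factor $M$ such that every policy, facing its worst-case model, gives each state discounted visitation at least $1/M$. With $H=1/(1-\gamma)$ and stepsize $\eta=1/(2|\mathcal A|MH^3)$, Theorem 4 of ZHL guarantees accuracy $\epsilon$ after $16|\mathcal A|M^4H^4/\epsilon^2$ iterations. For a standard MDP their technique gives $M^2$ in place of $M^4$. They leave open whether the difference comes from the problem or from the proof.

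Other analyses do not decide this question. Rates of order $1/\epsilon$ are known for standard MDPs (Xiao, 2022; Liu et al., 2023) and for robust mirror descent methods (Li, Lan and Zhao, 2022; Wang et al., 2024). These are upper bounds, and they do not show whether an adversary makes the same algorithm slower. We are not aware of a matching lower bound in $M$.

**Our Contributions:** We determine the worst-case iteration complexity of the ZHL algorithm up to logarithmic factors. We first prove an upper bound for all convex penalties and all constant stepsizes (Theorem 1). Our main result is a nearly matching lower bound on KL-soft RMDPs with few states and many actions (Theorem 2), which extends to all horizons for general penalties (Corollary 1). At the ZHL stepsize, with $H\ge M$ and $|\mathcal A|\ge M^2$, the worst case is
$$\widetilde\Theta\big(|\mathcal A|H^3M^3/\epsilon\big).$$

We then show that risk-neutral MDPs with a bounded number of states are never this slow (Theorem 3). At the classical stepsizes their complexity is nearly linear in $M$, while that of KL-soft RMDPs can be nearly quadratic (Corollary 2). The comparison keeps the stepsize and all problem sizes equal. It does not cover risk-neutral MDPs with many states.

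Further related work and all proofs are in the appendix.

## 2 Problem Settings and Preliminaries

**Soft Robust MDPs.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, rewards lie in $[0,1]$, the discount factor is $\gamma$, and the initial distribution is $\rho$. Each pair $(s,a)$ has a convex, lower semicontinuous penalty $D_{s,a}$ on distributions over $\mathcal S$, with minimum zero. For $V\in\mathbb R^{\mathcal S}$, put
$$Q_V(s,a)=r(s,a)+\gamma\min_{\widehat P}\big\{\widehat P^\top V+D_{s,a}(\widehat P)\big\}.\tag{1}$$
The values $V^\pi$ and $V^\star$ are the fixed points of
$$\mathcal T^\pi V(s)=\langle\pi(s),Q_V(s,\cdot)\rangle,\qquad \mathcal T^\star V(s)=\max_aQ_V(s,a)$$
(ZHL, Theorem 2). Both operators are monotone $\gamma$-contractions in the sup norm, and values lie in $[0,H]$. We write $J(\pi)=\rho^\top V^\pi$ and $J^\star=\rho^\top V^\star$.

A *worst-case kernel* $\widehat P^\pi$ consists of minimizers of (1) at $V=V^\pi$. Let $d^\pi$ be the normalized discounted state visitation of $\pi$ under $\widehat P^\pi$, started from $\rho$.

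**Two special cases.** In a *risk-neutral* MDP, only the nominal kernel $P$ has finite penalty. In a *KL-soft RMDP*, $D_{s,a}=\beta^{-1}\mathrm{KL}(\cdot\|P_{s,a})$, and
$$Q_V(s,a)=r(s,a)-\gamma\beta^{-1}\log\mathbb E_{s'\sim P_{s,a}}e^{-\beta V(s')}.$$
The minimizer is then unique and proportional to $P_{s,a}(s')e^{-\beta V(s')}$.

**Policy gradient.** Write $V_k,Q_k,d_k,J_k$ for the quantities associated with $\pi_k$. The ZHL iteration is
$$\pi_{k+1}(s)=\mathrm{Proj}\big(\pi_k(s)+\tau_k(s)Q_k(s,\cdot)\big),\qquad \tau_k(s)=\eta Hd_k(s),\tag{2}$$
where Proj is Euclidean projection onto the simplex. In both special cases this is projected ascent along the true gradient of $J$.

**Assumption 1 (Sufficient exploration, ZHL).** $d^\pi(s)\ge1/M$ for all states, policies and worst-case kernels.

**Other notations:** $m=\min\{M,H\}$ and $K_\epsilon=\min\{k:J^\star-J_k\le\epsilon\}$, for $0<\epsilon\le H$.

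## 3 Iteration Complexity for Soft RMDPs

**Theorem 1 (Upper bound).** Under Assumption 1, for every $\eta>0$ and every initial policy, $V_k$ is nondecreasing in $k$ and
$$K_\epsilon\le1+2m\log\frac H\epsilon+\frac{4mM}{\eta\epsilon}.$$

No differentiability or restriction on the stepsize is needed. The next result shows that little more can be gained.

**Theorem 2 (Lower bound for KL-soft RMDPs).** Let $L\ge3$ be an integer and $\Gamma=(LH^{1/L})^{400}$. Suppose
$$H\ge\Gamma,\qquad M\ge\Gamma H,\qquad |\mathcal A|\ge H^2,\qquad \epsilon\le H/20,\qquad \beta\ge\Gamma H/\epsilon .$$
For every $\eta>0$ there are a KL-soft RMDP with at most $4L+3$ states, satisfying Assumption 1, and an initial policy such that
$$K_\epsilon\ge\frac H\Gamma\Big(1+\frac M{\eta\epsilon}\Big).$$

The exponent 400 has not been optimized. The loss $\Gamma$ is $O(H^{400/L})$ for fixed $L$, and it is polylogarithmic in $H$ for $L\approx\log H$. In the latter case a polylogarithmic $\beta$ suffices when $\epsilon/H$ is constant.

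**Corollary 1 (Tightness for all horizons).** Let $m$ exceed an absolute constant, $|\mathcal A|\ge m^2$, $\epsilon\le H/20$ and $\eta>0$. There are a soft RMDP with $O(\log m)$ states, satisfying Assumption 1, and an initial policy such that
$$K_\epsilon\ge\frac{m}{(\log m)^{O(1)}}\Big(1+\frac M{\eta\epsilon}\Big).$$

**Remark 1 (The ZHL stepsize).** For $\eta=1/(2|\mathcal A|MH^3)$, Theorem 1 gives $O(|\mathcal A|H^3M^2m/\epsilon)$. This improves the ZHL bound by a factor of order $M^2H/(m\epsilon)\ge M$. In the range of Corollary 1, only logarithmic improvements remain possible.

## 4 Separation from Risk-Neutral MDPs

**Theorem 3 (Risk-neutral upper bound).** Consider a risk-neutral MDP with $S$ states satisfying Assumption 1, and put $\Lambda=(1+\log_2M)^S$. For every initial policy:

(a) If $\eta\le1/(2|\mathcal A|H^3)$, then $K_\epsilon\le\Lambda\big(1+64SM/(\eta\epsilon)\big)$.

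(b) For every $\eta>0$, $K_\epsilon=O\Big(S^2\Lambda\big[\log\frac H\epsilon+\sqrt M\,(1+\frac M{\eta\epsilon})\big]\Big)$.

Part (a) covers both the classical smoothness stepsize and the ZHL stepsize.

**Corollary 2 (Separation).** Fix $a\in(0,1)$. Let $M$ be sufficiently large, $H=M^{1-a/2}$, $|\mathcal A|\ge H^2$, $\epsilon\le H/20$ and $\eta>0$. There are a KL-soft RMDP with $O(1/a)$ states, satisfying Assumption 1, and an initial policy such that
$$K_\epsilon\ge M^{1-a}\Big(1+\frac M{\eta\epsilon}\Big).$$
Every risk-neutral MDP with the same $|\mathcal S|,|\mathcal A|,H,M$ has $K_\epsilon=\widetilde O(M/(\eta\epsilon))$ if $\eta\le1/(2|\mathcal A|H^3)$. For arbitrary $\eta$ and $\epsilon\ge M^{-O(1)}$, it has $K_\epsilon=\widetilde O\big(\sqrt M(1+M/(\eta\epsilon))\big)$.

**Remark 2 (Where robustness enters).** In a risk-neutral MDP, the progress between times $k$ and $l$ is the advantage at time $k$ averaged under $d_l$. With few states, similar visitation distributions must recur, and recurrence limits how long progress can be slow. In a soft RMDP, the corresponding bound uses the visitation of $\pi_l$ under the *earlier* kernel $\widehat P^{\pi_k}$, which can be very different from $d_l$. Mixed visitations of this kind also cause the extra factors of $M$ in the ZHL proof.

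## 5 Conclusions and Discussions

The $M^4/\epsilon^2$ guarantee for soft RMDPs is not tight. The worst-case complexity is $m(1+M/(\eta\epsilon))$ up to logarithmic factors. However, the worse dependence on $M$ is real when the number of states is bounded.

The lower bound has limitations. It concerns iteration (2) with a constant stepsize, the instance depends on $\eta$ and $\epsilon$, and the initial policy is chosen by the construction. Its constants are large. We do not know whether risk-neutral MDPs with many states can attain $M^2/(\eta\epsilon)$, or whether Theorem 3(a) holds for all stepsizes.

## A More Related Works

**Upper bounds.** Agarwal et al. (2021) and Xiao (2022) obtain rates $1/\epsilon^2$ and $1/\epsilon$ for standard MDPs, with a squared mismatch coefficient. Liu et al. (2023) allow every constant stepsize by proving improvement state by state. Theorem 1 adapts that idea, together with the policy iteration viewpoint of Bhandari and Russo (2021). For RMDPs, Wang, Ho and Petrik (2023) obtain $O(\epsilon^{-4})$ for a projected method. Li, Lan and Zhao (2022) and Wang et al. (2024) obtain faster rates for mirror descent, including linear rates with increasing stepsizes.

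**Lower bounds and techniques.** The lower bounds of Li et al. (2023) for softmax policy gradient and of Johnson et al. (2023) for policy mirror descent use risk-neutral MDPs with growing state spaces. Theorem 3 shows that such growth is necessary for a risk-neutral version of Theorem 2. Grouping iterations by the orders of magnitude of their visitations is in the spirit of Post and Ye (2015). Choosing parameters along the trajectory follows the resisting oracle method of Nemirovski and Yudin (1983).

**Sample complexity.** The statistical questions raised by ZHL are studied by Mortensen and Talebi (2025) and Bahrami et al. (2026). We consider exact gradients only.

## B Proof of Theorem 1

Define
$$\Delta_k(s)=\max_aQ_k(s,a)-V_k(s),\qquad I_k(s)=\langle Q_k(s,\cdot),\pi_{k+1}(s)-\pi_k(s)\rangle.$$

**Lemma 1 (Improvement).** We have $V_{k+1}-V_k\ge I_k$, $\;J_{k+1}-J_k\ge H\sum_sd_{k+1}(s)I_k(s)$, and
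$$I_k(s)\ge\min\{\Delta_k(s)/2,\ \tau_k(s)\Delta_k(s)^2/4\}.$$
In particular, $V_k$ and $Q_k$ are nondecreasing.

*Proof.* Drop $s$ from the notation. The projection maximizes $\langle Q_k,p-\pi_k\rangle-\|p-\pi_k\|^2/(2\tau_k)$ over $p$. Moving a fraction $t$ of the way to a greedy action gives $I_k\ge t\Delta_k-t^2/\tau_k$. Take $t=\min\{1,\tau_k\Delta_k/2\}$.

A minimizer of (1) for $V_{k+1}$ is feasible for $V_k$. Hence
$$V_{k+1}-V_k\ge I_k+\gamma\widehat P_{k+1}(V_{k+1}-V_k),$$
where $\widehat P_{k+1}$ is the state transition matrix of $\pi_{k+1}$ under its worst-case kernel. Unrolling proves the other claims. ∎

Let $\phi(x)=\min\{x/2,\eta Hx^2/(4M)\}$, so that $I_k\ge\phi(\Delta_k)$. Put $e_k=\|V^\star-V_k\|_\infty$ and $\epsilon_k=J^\star-J_k\le e_k$. Contraction of $\mathcal T^\star$ gives $V^\star-V_k\le\gamma e_k+\Delta_k$, and so $\max_s\Delta_k(s)\ge e_k/H$. By Lemma 1,
$$\epsilon_k-\epsilon_{k+1}\ge\frac HM\,\phi(\epsilon_k/H)=\min\Big\{\frac{\epsilon_k}{2M},\frac{\eta\epsilon_k^2}{4M^2}\Big\}.\tag{3}$$

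Also $V^\star-V_{k+1}\le\min\{e_k,\gamma e_k+\Delta_k\}-\phi(\Delta_k)$. Both $\phi(x)$ and $x-\phi(x)$ are nondecreasing, so the right side is largest at $\Delta_k=e_k/H$. Therefore
$$e_k-e_{k+1}\ge\min\Big\{\frac{e_k}{2H},\frac{\eta e_k^2}{4MH}\Big\}.\tag{4}$$
Apply Lemma 5 to (3) if $M\le H$, and to (4) otherwise. ∎

## C Proof of Theorem 2

Throughout, $B=(LH^{1/L})^{21}$. Thus $B\ge3^{21}$, $B\ge4L+3$, $B\ge\log H$ and $\Gamma\ge B^{19}$.

### C.1 Proof Sketches

We build *worker* states that take turns raising their values in small increments. An action pays off fully only after the other workers have reached prescribed levels. Its value is also capped, because the adversary can buy a transition to a zero-reward state. Many actions are therefore needed in succession.

Euclidean projection spreads mass over nearly tied actions, which could let the algorithm skip ahead. Section C.2 constructs an order of turns in which the intended action beats all later ones by a fixed margin. Section C.3 gives each worker a *feeder* state, which increases the worker's visitation during its turn. Section C.4 shows that the iterates follow this order. Section C.5 counts the iterations and treats large stepsizes.

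### C.2 The order of turns

**Lemma 2 (Schedule).** There are $2L$ workers, a sequence of workers $w_1,\dots,w_n$, and vectors $W_0,\dots,W_n$ indexed by workers such that, with $v_l=\max_xW_l(x)$:

- **(S1)** $W_l$ differs from $W_{l-1}$ only at $w_l$. Moreover, $W_l(w_l)=v_l\ge v_{l-1}+1$ and $v_l-\min_xW_{l-1}(x)\le B$.
- **(S2)** $W_0\ge1$, $v_0\le B$ and $2H\le v_n\le3H$.
- **(S3)** If $l<l'$ and $w_l=w_{l'}$, then some $x\ne w_l$ satisfies $v_{l'}-\gamma W_{l'}(x)\le v_l-\gamma W_l(x)-1$.

*Proof.* Put $\nu=2L$ and $R=\lceil2\log H/(L\log L)\rceil+1$. Since $L!\ge L^{L/2}$, we have $(L!)^{R-1}\ge H$.

**The word.** Split the workers into two blocks of size $L$. Take a de Bruijn sequence of order $R$ whose symbols are the $L!$ permutations. It has length $(L!)^R$, and its windows of $R$ consecutive symbols are distinct. Apply its symbols alternately to the two blocks and concatenate the resulting *rounds* into a word $w_1w_2\cdots$. If $p(l)$ is the previous occurrence of $w_l$, then $L+1\le l-p(l)\le3L-1$.

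**Heights.** Set $t_l=l$ for $l\le\nu$. For $l>\nu$, set
$$\delta_l:=t_l-t_{l-1}=\frac{t_{l-1}-t_{p(l)}}{\nu-1}.\tag{5}$$
For $l\ge\nu$, let $h_l(x)$ be the height of the last occurrence of $x$ up to position $l$, and call $a_l(x)=t_l-h_l(x)$ its *age*. Step $l$ resets one age and adds $\delta_l$ to the other $\nu-1$. By (5), the sum of the ages is constant, equal to $\nu(\nu-1)/2$. In particular, $t_l-\min h_{l-1}\le\nu^2/2$.

Put $\delta_l=1$ for $2\le l\le\nu$. Equation (5) gives $\delta_l\ge\delta_i/\nu$ whenever $2\le i<l\le i+L$. The largest age at position $l-1$ is at least $L$ and is a sum of at most $3L$ consecutive increments ending at $\delta_{l-1}$. One of them is at least $1/3$. Hence $\delta_l\ge\delta_*:=1/(3\nu^3)$ for all $l$.

**Ages determine the position.** Let $\vartheta=\delta_*/(2(2\nu)^{R+1})$. We claim that
$$\|a_l-a_{l'}\|_\infty>\vartheta\qquad\text{for }(R+3)L\le l<l'.\tag{6}$$
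Put $g_i=t_l-h_{l-i}$ and $g_i'=t_{l'}-h_{l'-i}$. Suppose $i\le RL$ and $\|g_i-g_i'\|_\infty\le e<\delta_*/2$. The entries of each vector are $\delta_*$-separated, so the two vectors have the same ordering. The $L+1$ smallest entries of $g_i$ belong, in order, to $w_{l-i},\dots,w_{l-i-L}$. These letters therefore agree with the corresponding letters before $l'$.

The vector $g_{i+L}$ is obtained from $g_i$ by replacing the entry at $w_j$, for $l-i-L<j\le l-i$, by
$$t_l-t_{p(j)}=\nu(t_l-t_{j-1})-(\nu-1)(t_l-t_j).$$
Both bracketed terms are among those $L+1$ entries. Thus $\|g_{i+L}-g'_{i+L}\|_\infty\le2\nu e$.

If (6) failed, we could apply this for $i=0,L,\dots,RL$, and the last $(R+1)L+1$ letters at $l$ and $l'$ would agree. Changes of block mark the boundaries of rounds. The same $R$ consecutive permutations would thus occur twice, a contradiction.

Since the ages have a constant sum, (6) yields a worker $x$ with $a_l(x)-a_{l'}(x)>\vartheta/\nu$.

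**Rescaling.** Multiply all heights by $\nu/\vartheta$, renumber position $(R+3)L$ as $0$, and translate so that $\min h_0=1$. Increments and the age differences just found are now at least 1. Also $t_l-\min h_{l-1}\le B_0:=3\nu^6(2\nu)^{R+1}$, and
$$12B_0\le(4L)^{R+7}\le(4L)^9H^{5/L}\le B.$$
At least $H$ letters remain. Let $n$ be the last index with $t_n\le H$. Then $t_n\ge H-B_0\ge3H/4$.

Set $W_l=\psi(h_l)$, where $\psi(t)=4H(1-\gamma^t)$. On $[1,H]$, the function $\psi$ is 6-Lipschitz and $\psi(t)-\psi(t-1)=4\gamma^{t-1}\ge1$. Moreover, $\psi(3H/4)\ge2H$ and $\psi(H)\le3H$. This proves (S1) and (S2).

Finally,
$$v_l-\gamma W_l(x)=\varphi(t_l,a_l(x)),\qquad \varphi(t,a)=4+4H\gamma^t(\gamma^{1-a}-1).$$
For $a\ge1$ and $t\le H$, the function $\varphi$ is nonincreasing in $t$ and increasing in $a$, and $\varphi(t,a)-\varphi(t,a-1)=4\gamma^{t+1-a}\ge1$. The worker $x$ found above has positive age at $l$, so $x\ne w_l=w_{l'}$ and $a_{l'}(x)\ge1$. This proves (S3). ∎

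### C.3 The instance

**Normalization.** Let $\alpha=4\epsilon/H\le1/5$. We construct instances with rewards in $[0,5]$, risk parameter $\beta'=\alpha\beta\ge B^{15}$ and stepsize $\eta'=\alpha\eta$, and keep their gap above $H/4$. Multiplying the rewards by $\alpha$ gives instances with parameters $\beta,\eta$, the same policy sequence, and gap above $\epsilon$. Set
$$\xi=B^{-3},\qquad\theta=B^{-7},\qquad\iota=\theta^2,\qquad N=\lceil B^9\rceil.$$

There are absorbing states $\bot$ and $\top$, with rewards 0 and 5. At other states, unspecified actions pay 0 and lead to $\bot$. They start with no mass and, by (P1) of Lemma 4, never receive any.

**Bundles.** A *bundle* consists of $N+1$ actions. It is specified by a bonus $\zeta\le1/4$ and by costs $c(x)\ge1$ on a set of *options* $x\ne\top$. The options include $\bot$, and $c(\bot)\le4H$. All its actions have the nominal kernel
$$P(x)=\exp\big(-\beta'(c(x)-\zeta)/\gamma\big),$$
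with the remaining probability on $\top$. One action, the *lead*, pays $\zeta$, and the others pay 0.

The *score* of option $x$ is $c(x)+\gamma V(x)$. Let $q(V)$ be the least score. The lead has Q-value
$$-\frac\gamma{\beta'}\log\sum_x e^{-\beta'\mathrm{score}(x)/\gamma},$$
where the sum also has a term for $\top$, with a score of at least $5\gamma H\ge c(\bot)+1$. The worst-case probabilities are proportional to the summands. Consequently:

- **(B1)** The lead has Q-value in $[q(V)-\iota,q(V)]$. The other actions are exactly $\zeta$ lower.
- **(B2)** States with score at least $q(V)+\theta/2$ have total worst-case probability at most $\iota$.

Until the last part of Section C.5, assume $\eta\epsilon\le M/B^{18}$.

**Workers.** Worker bundles have bonus $1/4$. Each worker $x$ has an initial bundle with the single option $\bot$, at cost $W_0(x)$. For each $1\le l\le n$, worker $w_l$ has a bundle, called bundle $l$, with least score
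$$q_l(V)=\min\Big\{v_l,\ \min_{x\ne w_l}\big[v_l+\tfrac14+\gamma(V(x)-W_l(x))\big]\Big\}.\tag{7}$$
Here $v_l$ is the cost of $\bot$, and $x$ ranges over workers. By (S1) and (S2), the worker options have costs in $[1,B+4]$.

**Feeders.** Each worker $x$ has a feeder $o_x$, to which no state leads. Its bundles have bonus $\theta/2$, options $x$ and $\bot$, and least score of the form
$$b+\gamma\min\{V(x),v-\theta\}.$$
Call $b$ the *offset* and $b+\gamma(v-\theta)$ the *cap*. The initial bundle has $b=H$ and $v=W_0(x)$. The other bundles are chosen below.

**Gate.** A state $g$ has two actions. *Wait* pays 1 and stays at $g$. *Enter* pays 0 and moves to $w_n$.

**Initialization.** Give initial probability $H/M$ to each worker, $H/(M\theta^2)$ to each feeder, and $1/2$ to the gate. Split the remainder equally between $\bot$ and $\top$. Every state gets at least $H/M$, so Assumption 1 holds. Initially the gate waits, and workers and feeders play their initial leads. Put
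$$\tau_-=\frac{\eta'H}M=\frac{4\eta\epsilon}M,\qquad \tau_+=\frac{\tau_-}{\theta^2}\le\xi,\qquad T=\Big\lceil\frac{200\theta}{\tau_-}\Big\rceil\le\frac{201\theta}{\tau_-}.$$
In (2), each worker has $\tau_k\ge\tau_-$ and each feeder has $\tau_k=\tau_+$.

**Choosing the feeder bundles.** Let $n_1$ be the last index with $v_{n_1}\le H$. Then $H/(2B)\le n_1\le H$. For $1\le l\le n_1$, *phase* $l$ consists of the $4T$ updates starting at time $k_l=4T(l-1)$.

We first run a process in which feeder bundles are added over time. At time $k_l$, let $f$ be the cap of the latest bundle of $o_{w_l}$. Add to this feeder a bundle with no mass and with
$$v=v_l,\qquad b=f-\gamma y_l,\qquad y_l:=V_{k_l}(w_l)+4\theta.\tag{8}$$
Lemma 1 applies to this process. Section C.5 shows that including all these bundles from the start changes nothing.

### C.4 The iterates follow the schedule

In phase $l$, call $w_l$ *active* and the other workers *idle*. The *home action* of a worker or feeder is the lead of its latest bundle belonging to a phase before $l$, or its initial lead if there is none. The *threshold* of an update is the number $\lambda$ in Lemma 4.

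**Lemma 3 (Invariant).** For $1\le l\le n_1+1$, the following hold at time $k_l$:

1. $W_{l-1}-\iota\le V_{k_l}\le W_{l-1}+1/8$ on the workers.
2. Each feeder is concentrated on its home action.
3. A worker that has been idle for $j$ phases since its last turn, or since the start, has mass at most $jB^{-4}$ off its home action.

Moreover, the gate waits throughout. Each feeder's threshold is always at least the Q-value of its latest lead minus $3\theta/4$.

*Proof.* The claims hold initially. Assume them at $k_l$, and write $s=w_l$ and $u=W_{l-1}(s)\le v_l-1$. By (S1), no worker is idle for more than $B$ consecutive phases. All off-home masses are thus at most $\xi$ at time $k_l$.

By claim 1, $u+3\theta\le y_l\le u+1/8+4\theta$. So (8) lowers the feeder's offset by an amount in $[4\gamma\theta,1/4]$ and raises its cap by at least $1/2$. Offsets stay in $[3H/4,H]$, and the new bundle has admissible costs.

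Let $\chi_k$ be the mass at $s$ outside its home action and bundle $l$. Steps 1–3 prove, by induction on $k$ within the phase, that idle workers have off-home mass at most $\xi$, that $\chi_k\le\xi$, and that the gate and the feeders of idle workers do not move.

**Step 1: Values.** By monotonicity, $V_k\ge W_{l-1}-\iota$. Thus, for bundle $l$ and for the bundle of every worker's home action, $\bot$ has the least score, by a margin of at least $1/8$. By (B1) and (B2), their leads have Q-value within $\iota$ of $c(\bot)$, and their actions send probability at most $\iota$ to workers.

Define $U(s)=v_l$, and $U(x)=W_l(x)+1/8$ for idle $x$, with the true values at $\bot$ and $\top$. For a later bundle $l'$ of $s$, (7) and (S3) give
$$q_{l'}(U)\le v_l-1+\tfrac14+\tfrac18=v_l-\tfrac58.\tag{9}$$
Earlier bundles of $s$ have Q-value at most $u$. Hence $\mathcal T^{\pi_k}U(s)\le v_l$.

Since $U\le v_l$ on the workers, every action of an idle worker $x$ has
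$$Q_U\le v_l+B+4\le W_l(x)+2B+4.$$
Its home action has $Q_U\le W_l(x)$. Therefore $\mathcal T^{\pi_k}U(x)\le W_l(x)+3B\xi\le U(x)$. Workers lead only to workers, $\bot$ and $\top$, so monotonicity of $\mathcal T^{\pi_k}$ gives $V_k\le U$ on the workers.

In particular, entering is worth at most $v_l\le H$, so the gate does not move. The home action of an idle worker's feeder is within $\iota$ of its cap and is that feeder's best action, so the feeder does not move either. By (B2), it sends probability at most $\iota$ to its worker.

**Step 2: The active worker.** Put $F_k=\tau_k(s)$. By (9), every action of $s$ outside bundle $l$ is at least $1/2$ below the lead of that bundle. The home action is at most $B+1\le N/8$ below it. Apply (P2) and (P3) with $\zeta=1/4$. At each update, the lead gains mass at least $F_k/8$ or reaches mass 1, and
$$\chi_{k+1}\le(\chi_k-F_k/8)_+.\tag{10}$$

**Step 3: The idle workers.** Let $E_k$ be the sum of $\tau_k(x)$ over idle workers, and let $\nu=2L\le B$. The stepsizes satisfy the flow equation $\tau_k^\top=\eta'\rho^\top+\gamma\tau_k^\top\widehat P_k$. An idle worker sends a fraction at most $\xi+\iota$ of its flow to workers. The active worker sends a fraction at most $\chi_k+\iota$. Since $\iota\tau_+=\tau_-$,
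$$E_k+F_k\le2\nu\tau_-+\tau_++2\xi(E_k+F_k),$$
$$E_k\le2\nu\tau_-+2\xi E_k+(\chi_k+\iota)F_k.$$
It follows that $F_k\le2\tau_+\le2\xi$ and $E_k\le4\nu\tau_-+2\chi_kF_k$.

By (10), the sum of $F_k$ over the updates with $\chi_k>0$ is at most $8\xi+2\xi$. Hence $\sum_k\chi_kF_k\le10\xi^2$.

By (P1) and Step 1, the home action of an idle worker loses at most $3BE_k$ in one update. Its loss over any part of the phase is therefore at most
$$3B\,(16\nu\tau_-T+20\xi^2)\le10^4B^{-5}\le B^{-4}.$$
This closes the induction within the phase and proves claim 3 for idle workers.

**Step 4: The active feeder's threshold.** Its home action has Q-value at least $f-\iota$. By (P1), the threshold is at least the smallest Q-value in the support. An action enters the support only if its Q-value exceeds the threshold, and Q-values never decrease. So the threshold stays at least $f-\iota$.

All other old actions have Q-value at most $f-\theta/2$ and receive no mass. The new lead exceeds the home action by at most $B+1\le N\theta/4$. Thus (P3), with $\chi=0$ and $\zeta=\theta/2$, gives the claimed bound on the threshold. At an idle worker's feeder, the threshold equals the Q-value of the latest lead.

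**Step 5: The turn is completed.** Divide the phase into four stages of $T$ updates.

*First stage.* While $V_k(s)\le u+1/2$, we have $\Delta_k(s)\ge0.4$. By Lemma 1, each update then raises $V_k(s)$ by at least $0.04\tau_-$. So by the end of the stage, $V_k(s)\ge V_{k_l}(s)+8\theta=y_l+4\theta$.

*Second stage.* From now on, the feeder's new lead has Q-value at least $f+3\theta$. It beats every other action there by at least $\theta/2$. By (P2), it reaches mass 1 within the stage, because $T\tau_+\theta/4\ge50$. It then keeps mass 1.

*Third stage.* While $V_k(s)\le v_l-2\theta$, (B2) shows that the feeder sends probability at least $1-\iota$ to $s$, so $F_k\ge\tau_+/2$. If this lasted for the whole stage, Step 2 would concentrate $s$ on the lead of bundle $l$, giving $V_k(s)\ge v_l-\iota$. In either case $V_k(s)>v_l-2\theta$ at the end of the stage.

*Fourth stage.* All other actions of $s$ have Q-value at most $v_l-1/4$, so their total mass is now at most $8\theta$. Step 2 removes this mass, because $T\tau_-/8\ge25\theta$.

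At time $k_{l+1}$, both $s$ and its feeder are therefore concentrated on their new leads, and $V_{k_{l+1}}(s)\ge v_l-\iota$. Together with $V_{k_{l+1}}\le U$, this proves claims 1–3 for $l+1$. ∎

### C.5 Proof of Theorem 2

**The instance can be fixed in advance.** Consider a feeder $o_x$ at a time $k$. Let its latest bundle have offset $b$, cap $f$ and least score $q(V_k)$. Suppose its next bundle is added in phase $l$, with offset $b'=f-\gamma y_l$. Then $b'\le b-4\gamma\theta$, and $V_k(x)\le y_l-4\theta$ by monotonicity. Offsets decrease, so every future bundle has Q-values at most
$$b'+\gamma V_k(x)\le\min\{b+\gamma V_k(x),f\}-4\gamma\theta\le q(V_k)-3\theta.$$
By Lemma 3 and (B1), the threshold is at least $q(V_k)-\iota-3\theta/4$. Future bundles would thus receive no mass. The fixed MDP containing all bundles has the same trajectory up to time $4Tn_1$. It has $4L+3$ states and needs at most $(3H+1)(N+1)\le H^2$ actions.

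**The gap.** Induction on $l$, using (7) and (B1), gives $V^\star\ge W_l-\iota$ on the workers for every $l\le n$. Hence $V^\star(g)\ge\gamma(2H-\iota)>3H/2$. Meanwhile $V_k(g)=H$ for $k\le4Tn_1$. Since $\rho(g)=1/2$, the gap exceeds $H/4$, and
$$K_\epsilon>4Tn_1\ge\frac{800\theta}{\tau_-}\cdot\frac H{2B}=\frac{100\,MH}{B^8\eta\epsilon}\ge\frac H\Gamma\Big(1+\frac M{\eta\epsilon}\Big).$$

**Large stepsizes.** Now let $\eta\epsilon>M/B^{18}$. It suffices to prove $K_\epsilon>H/32$.

Use three states $x,\bot,\top$, with initial probabilities $1/2,1/4,1/4$. Assumption 1 holds, and $\tau_k(x)\ge\eta'/2\ge2$. For $0\le j\le n:=\lfloor H/8\rfloor$, give $x$ a bundle of $\lceil H\rceil$ actions, with bonus 0 and least score
$$\min\{8j+1,\ 5-j/H+\gamma V(x)\}.$$
Start in bundle 0. We claim that $\pi_k$ uses only bundles $j\le k$, for $k\le n$.

Suppose this holds for some $k<n$. Then $V_k(x)\le8k+1$. In bundle $k+1$, option $x$ has the least score by a margin of at least 3. The bundle's Q-value is therefore within $2e^{-3\beta'}\le1/(2H)$ of that score, and it exceeds the Q-value of every later bundle by at least $1/(2H)$. If a later action received mass, each action of bundle $k+1$ would receive more than $\tau_k(x)/(2H)\ge1/H$. Their total would exceed 1, which proves the claim.

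At $V(x)=8n$, bundle $n$ has Q-value at least $8n+1-\iota$. Hence $V^\star(x)\ge8n$. For $k\le H/32$, the gap is at least $(8n-8k-1)/2>H/4$. ∎

## D Proof of Theorem 3

Call $(\lfloor\log_2(1/d(s))\rfloor)_{s\in\mathcal S}$ the *type* of a visitation distribution $d$. There are at most $\Lambda$ types, and distributions of the same type agree within a factor of 2. The risk-neutral performance difference identity gives
$$J_l-J_k=H\sum_sd_l(s)\langle Q_k(s,\cdot),\pi_l(s)-\pi_k(s)\rangle\le H\sum_sd_l(s)\Delta_k(s).\tag{11}$$
We count the iterations $k<K_\epsilon$. At each of them, $\max_s\Delta_k(s)>\epsilon/H$.

**(a)** The gradient of $J$ is $2\gamma|\mathcal A|H^3$-Lipschitz (Agarwal et al., 2021, smoothness lemma for direct parameterization). Projection gives $\|\pi_{k+1}-\pi_k\|^2\le\eta\langle\nabla J_k,\pi_{k+1}-\pi_k\rangle$. Therefore
$$J_{k+1}-J_k\ge\tfrac12H\sum_sd_k(s)I_k(s).$$
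Put $G_k=\max_sHd_k(s)\Delta_k(s)$. Then $G_k\ge\epsilon/M$ and $\eta G_k\le2$, so Lemma 1 yields $J_{k+1}-J_k\ge\eta G_k^2/8$.

Group the iterations by the type of $d_k$, and let $l$ be the last index in a group. For $k$ in that group, (11) gives
$$z_k:=J_l-J_k+2S\epsilon/M\le4SG_k.$$
Between consecutive members, $z_k$ falls by at least $\eta z_k^2/(128S^2)$, so $1/z_k$ rises by at least $\eta/(128S^2)$. Since $1/z_k\le M/(2S\epsilon)$, the group has at most $1+64SM/(\eta\epsilon)$ members.

**(b)** Group the iterations by the type of $d_{k+1}$ instead. Let $l$ be the last index in a group, and put $z_k=J_{l+1}-J_k\le H$. By (11), some state has $Hd_{k+1}(s)\Delta_k(s)\ge z_k/(2S)$, and hence $\Delta_k(s)\ge z_k/(2SH)$. Lemma 1 gives
$$J_{k+1}-J_k\ge\min\Big\{\frac{z_k}{4S},\frac{\eta z_k^2}{16S^2M}\Big\}.$$
By Lemma 5, the number of members with $z_k>\epsilon/\sqrt M$ is at most
$$1+4S\log\frac{H\sqrt M}\epsilon+\frac{16S^2M^{3/2}}{\eta\epsilon}.$$
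The remaining members together raise $J$ by at most $\epsilon/\sqrt M$. By (3), there are at most $2\sqrt M+4M^{3/2}/(\eta\epsilon)$ of them. Summing over the types finishes the proof. ∎

## E Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Set $L=\lceil\log m\rceil$, $\Gamma_*=(eL)^{400}$, $H_0=m/\Gamma_*$ and $\gamma_0=1-1/H_0$. For large $m$, Theorem 2 applies with horizon $H_0$, stepsize $\eta_0=\eta H/H_0$ and accuracy $\epsilon_0=\epsilon H_0/H$. Its loss factor is at most $\Gamma_*$.

Raise the discount factor of that instance to $\gamma$. Replace each kernel $\widehat P$ available to the adversary by
$$\frac{\gamma_0}\gamma\widehat P+\Big(1-\frac{\gamma_0}\gamma\Big)\rho,$$
with penalty $(\gamma_0/\gamma)D_{s,a}(\widehat P)$. All other kernels have infinite penalty. Substitution in (1) shows that $V^\pi$ and $Q^\pi$ increase by the constant $H(\gamma-\gamma_0)J(\pi)$, so $J$ is multiplied by $H/H_0$. The flow equation shows that $d^\pi$ is unchanged.

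Projection ignores constants, and $\eta H=\eta_0H_0$. The policy sequence is therefore unchanged. Since $\eta_0\epsilon_0=\eta\epsilon$, we obtain $K_\epsilon\ge m\Gamma_*^{-2}(1+M/(\eta\epsilon))$. ∎

*Proof of Corollary 2.* Take $L=\lceil1600/a\rceil$. For large $M$, we have $\Gamma\le M^{a/2}\le H$, so Theorem 2 applies and $H/\Gamma\ge M^{1-a}$. The risk-neutral statements follow from Theorem 3 with $S\le4L+3$. ∎

## F Auxiliaries

The projection $\pi'=\mathrm{Proj}(\pi+\tau Q)$ has the form
$$\pi'(a)=\big(\pi(a)+\tau(Q(a)-\lambda)\big)_+$$
for a unique threshold $\lambda$. An action with no mass and with $Q(a)\le\lambda$ can be added or removed without affecting the update.

**Lemma 4 (Projection).**

- **(P1)** $\min_{a:\pi(a)>0}Q(a)\le\lambda\le\max_aQ(a)$.
- **(P2)** If $a^\star$ beats every other action by at least $\zeta$, then $\pi'(a^\star)\ge\min\{1,\pi(a^\star)+\tau\zeta/2\}$.
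- **(P3)** Suppose a set $\mathcal B$ of $N+1$ actions has $Q\ge q-\zeta$, and an action $a_0\notin\mathcal B$ has $Q(a_0)\ge q-N\zeta/2$. Let $\chi,\chi'$ be the masses outside $\mathcal B\cup\{a_0\}$ before and after the update. If $\chi=0$, then $\lambda\ge q-3\zeta/2$. If all outside actions have $Q\le q-2\zeta$, then $\chi'\le(\chi-\tau\zeta/2)_+$.

*Proof.* If (P1) failed, the total mass would strictly increase or strictly decrease.

For (P2), if $\lambda\le Q(a^\star)-\zeta/2$, then $a^\star$ gains at least $\tau\zeta/2$. Otherwise every other action either loses at least $\tau\zeta/2$ or ends with no mass.

For (P3), suppose $\lambda<q-3\zeta/2$. Then $\mathcal B$ gains at least $(N+1)\tau\zeta/2$, while $a_0$ loses at most $N\tau\zeta/2$. Thus $\chi'\le\chi-\tau\zeta/2$, which is impossible when $\chi=0$. If instead $\lambda\ge q-3\zeta/2$, every action with $Q\le q-2\zeta$ either loses at least $\tau\zeta/2$ or ends with no mass. ∎

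**Lemma 5 (Counting).** Let $a,b>0$ and $0<\epsilon\le X$. Suppose a nonnegative sequence satisfies $x_0\le X$ and $x_{i+1}\le x_i-\min\{ax_i,bx_i^2\}$. Then at most $1+a^{-1}\log(X/\epsilon)+1/(b\epsilon)$ of its terms exceed $\epsilon$.

*Proof.* The sequence is nonincreasing. Each step between two terms exceeding $\epsilon$ either lowers $\log x_i$ by at least $a$ or raises $1/x_i$ by at least $b$. ∎
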